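# Sparse Fourier Transform with Fixed Samples: Every Signal, Few Oracle Calls, Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse Fourier transform with an $\ell_2$ error guarantee must choose its sample positions independently of the signal: a fixed set that serves every signal of length $n$ has size $\Omega(n)$. Cao and Song added an oracle that returns any requested Fourier coefficient, and asked for the minimum number of oracle calls. We determine this number when the samples are fixed and the signal is arbitrary. With $m$ fixed samples, where $n^{\Omega(1)}\le m\le cn$, high-probability $\ell_\infty/\ell_2$ recovery with sparsity $s$ takes $\Theta(\min\{n,\,ns\log n/m\})$ calls. The total number of accesses therefore drops from $\Theta(n)$ to $\Theta(\sqrt{ns\log n})$. The upper bound uses an explicit sample set and needs no assumption on the signal. The lower bound is unconditional, and holds for all linear measurements and adaptive calls. We also give a decoder with running time $\widetilde O(n^{2/3}s^{1/3})$, and an extension from sparse signals to arbitrary finite signal models.

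## 1. Introduction

The Discrete Fourier transform of a signal $x\in\mathbb C^n$ is

$$\widehat x_f=\frac1{\sqrt n}\sum_{t=0}^{n-1}x_t\exp(-2\pi\mathbf i ft/n). \tag{1}$$

A sparse Fourier transform reads a few entries of $x$ and returns the large entries of $\widehat x$. Its error is measured against the $\ell_2$ norm of the remaining entries. For sparsity $s$, about $s\log n$ samples are enough [2–7].

These algorithms draw their sample positions at random, and they succeed on each signal that is independent of the draw. This restriction is necessary. Cohen, Dahmen and DeVore [8] showed that a fixed set of linear measurements giving an $\ell_2$ guarantee for every signal has size $\Omega(n)$.

To study frequency estimation separately from signal estimation, Cao and Song [1] gave the algorithm an oracle that returns $\widehat x_f$ exactly for any requested $f$. They asked how few calls are needed. Their data structure draws its sample positions once, at initialization, and their analysis covers inputs independent of that draw. Their lower bound concerns the running time of exact search and does not count calls.

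The answer depends on how the samples are chosen. With fresh random samples, no calls are needed, by [2]. With no samples, $\Omega(n)$ calls are needed. The remaining case is that of a stored sketch or a fixed acquisition pattern, where the positions are public and the signal may depend on them. To our knowledge, no $o(n)$ bound on samples plus calls was known in this case. Deterministic calls are just more fixed measurements, and random calls almost never land on a large coefficient.

We show that the two resources nevertheless multiply. Up to logarithmic factors, $m$ fixed samples and $q$ random calls do the work of $mq/n$ fresh random measurements. For sparse recovery they can do no more. For $s\log n\le n$ and failure probability $1/n$, the situation is as follows.

| Access to the signal | Samples plus calls needed for every signal |
|---|---|
| Fixed samples only | $\Theta(n)$ [8] |
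| Oracle only | $\Theta(n)$ |
| Fixed samples, deterministic calls | $\Theta(n)$, by the argument of [8] |
| Fixed samples, random calls | $\Theta(\sqrt{ns\log n})$ (Theorem 4.1) |

## 2. Related Work

**Compressed sensing** Fixed measurements support guarantees in terms of the $\ell_1$ norm of the tail. Nelson, Nguyen and Woodruff [9] obtain the $\ell_\infty/\ell_1$ guarantee from incoherent matrices, and Li and Nakos [10] do so with Fourier samples. Our estimator adds a Monte Carlo correction to the linear estimator of [9], in the classical manner of control variates. The correction plays a role similar to the random column signs of Krahmer and Ward [11], but is applied after the measurements have been taken. Attacks that learn a hidden linear sketch from its answers [12, 13] are one reason to treat the measurements as public.

**Discrete Fourier transform** The algorithms in [2–7] all use random sample positions. We borrow the pseudorandom permutation from [3]. Reusing randomness by confining the residual to a few predictable values is an idea of Nakos, Song and Wang [6]. Our sample set comes from the character sum bound of Katz [14], which Xu and Xu [15] used to build incoherent Fourier matrices of special lengths.

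**Sketches with probes** Systematic data structures also combine a sketch with probes to the input; see [16] for recent lower bounds. There the sketch is an arbitrary function, which for our task could store the answer. Two other results are close in spirit. One is the $O(\sqrt n)$-query Forrelation estimator of Aaronson and Ambainis [17], which needs bounded entries. The other is the existence of good codes whose generator matrices are low rank plus sparse [18].

**Lower bounds** Spikes in Gaussian noise are the standard hard instance for $\ell_2$ recovery [19]. Changes of measure were applied to adaptive sensing in [20]. We combine these with a reweighting theorem of Cohen et al. [21].

## 3. Problem Formulation

### 3.1. Notations

We identify $[n]=\{0,\dots,n-1\}$ with $\mathbb Z_n$. We write $\mathrm e(\theta)=\exp(2\pi\mathbf i\theta)$, and $\mathbf e_j$ for the $j$-th basis vector. Throughout, $y=\widehat x$. For $v\in\mathbb C^n$, let
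$$X_v(t)=\sum_f v_f\,\mathrm e(ft/n),$$
so that $X_y(t)=\sqrt n\,x_t$.

The vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere. The vector $v_{-s}$ is $v$ with its $s$ largest entries in magnitude set to zero. We put $\tau_s(y)=\|y_{-s}\|_2/\sqrt s$. Fewer than $2s$ entries of $y$ exceed $\tau_s(y)$ in magnitude.

Running times count exact arithmetic operations, and $\widetilde O$ hides factors polylogarithmic in $n$. Asymptotic statements are for large $n$.

### 3.2. Fixed Measurements with a Coefficient Oracle

**Definition 3.1** (Scheme). *An $(m,q)$-scheme consists of a fixed matrix $\Phi\in\mathbb C^{m\times n}$, with $m\ge1$, and a randomized decoder. The decoder receives $\Phi y$, makes at most $q$ adaptive calls to the oracle $f\mapsto y_f$, and outputs $z\in\mathbb C^n$. It is a Fourier scheme if $\Phi y=(x_t)_{t\in T}$ for a set $T$ of at most $m$ positions.*

**Definition 3.2** (Guarantees). *The $\ell_\infty/\ell_2$ guarantee with sparsity $s$ is*
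$$\|y-z\|_\infty\le\tau_s(y). \tag{2}$$
*The $\ell_2/\ell_2$ guarantee with sparsity $k$ and accuracy $\epsilon\in(0,1]$ is*
$$\|y-z\|_2\le(1+\epsilon)\|y_{-k}\|_2. \tag{3}$$
*A scheme has failure probability $\delta\le1/3$ if, for **every** $y\in\mathbb C^n$, the guarantee holds with probability at least $1-\delta$ over the decoder's coins.*

The coins are necessary, by the argument of [8]. On $y=0$, a deterministic decoder reads $m+q$ linear functionals and must output $0$. It also outputs $0$ on their common kernel. Projecting a suitable $\mathbf e_i$ onto that kernel gives $v\ne0$ with $|v_i|^2\ge(1-\frac{m+q}n)\|v\|_2^2$. This violates (2) when $m+q<n/2$.

## 4. Our Result - Optimal Recovery from Fixed Samples

In this section $\gamma\in(0,1/2]$ is any fixed constant, and hidden constants may depend on it.

### 4.1. Main Result

**Theorem 4.1** (Oracle complexity). *There is a constant $c>0$ with the following property. For $1\le s\le n$ and $n^\gamma\le m\le cn$, the least $q$ for which an $(m,q)$-scheme achieves (2) with failure probability $1/n$ is*
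$$\Theta\Big(\min\Big\{n,\ \frac{ns\log n}{m}\Big\}\Big).$$
*The least value of $m+q$ over all schemes is $\Theta(\min\{n,\sqrt{ns\log n}\})$. Explicit Fourier schemes attain both bounds.*

The upper bound holds in the following stronger form.

**Theorem 4.2** (Upper bound). *For $n^\gamma\le m\le n$, a set $T$ of at most $m$ positions with the following property can be computed deterministically in time $\mathrm{poly}(n)$. For all $s$ and $\delta$, a decoder using $(x_t)_{t\in T}$ and*
$$q=O\Big(\frac{ns}{m}\log\frac n\delta\Big)$$
*calls achieves (2) with failure probability $\delta$. Its output is $2s$-sparse, and every nonzero output entry is exact. Its running time is $O(sn\log n\log(n/\delta))$. Taking $s=\lceil k/\epsilon\rceil$ also gives (3) with a $k$-sparse output.*

The length $n$ is arbitrary. No bound on the signal-to-noise ratio and no estimate of the tail is required.

### 4.2. Sublinear Time and Dynamic Operations

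**Theorem 4.3** (Sublinear time). *Let $n$ and $B$ be powers of two with $20000s\le B\le n$, and let $C\ge1$ be a constant. With the set $T$ of Theorem 4.2, there is a decoder that makes $q=\widetilde O(n^2s/(mB))$ calls and runs in time $\widetilde O(B+q)$. For every $y$, with probability at least $1-n^{-C}$, it outputs $z=y_H$ with $|H|\le2s$ and*
$$\|y-z\|_\infty\le\max\{\tau_s(y),\ n^{-C}\|y\|_2\}.$$
*In particular, the samples, calls and time can all be $\widetilde O(n^{2/3}s^{1/3})$.*

In the dynamic problem of [1], $y=Uh$, and the $i$-th row of $U\in\mathbb R^{n\times d^2}$ is $\mathrm{vec}(v_iv_i^\top)$. Update replaces one $v_i$, and Query receives $h$.

**Corollary 4.4** (Data structure without secrets). *Let $s=\lceil k/\epsilon\rceil$, let $n,B,C$ be as in Theorem 4.3, and put $m=\lceil n\sqrt{s/B}\,\rceil$. There is a data structure storing $O(nd+md^2)$ numbers with the following operations:*

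- *Init is deterministic.*
- *Update is deterministic and takes $O(md^2)$ time.*
- *Query takes $\widetilde O(md^2+B)$ time. With probability at least $1-n^{-C}$, it returns a $k$-sparse $z$ with $\|y-z\|_2\le(1+\epsilon)\|y_{-k}\|_2+n^{-C}\|y\|_2$.*

*This holds even if each operation is chosen by an adversary who sees the whole memory and all earlier coins.*

### 4.3. Arbitrary Signal Models

The product rule is not special to sparsity.

**Theorem 4.5** (Universal sample sets). *For every $m\le n$ there is a set $T$ of at most $m$ positions with the following property. Let $K\ge1$ and $\epsilon\in(0,1]$. From $(x_t)_{t\in T}$ and*
$$q=O\Big(\frac{n\log^3n}{m}\cdot\frac{\log(K/\delta)}{\epsilon^2}\Big)$$
*uniformly random calls, either task below can be solved for every $y$ with failure probability $\delta$.*

1. *Given $K$ pairs of vectors $(a_i,z_i)$, estimate each $\langle a_i,y-z_i\rangle$ within $\epsilon\|a_i\|_2\|y-z_i\|_2$.*
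2. *Given $\mathcal Z\subset\mathbb C^n$ of size $K$, find $z\in\mathcal Z$ with $\|y-z\|_2\le(1+\epsilon)\min_{z'\in\mathcal Z}\|y-z'\|_2$.*

The second factor in $q$ is the usual dimension of a fresh Johnson–Lindenstrauss sketch. The vectors, the model and the signal may all be chosen after $T$.

## 5. Our Result - A Lower Bound for Every Linear Sketch

**Theorem 5.1** (Lower bound). *There is a constant $c>0$ such that the following hold for every $(m,q)$-scheme with $m\le cn$.*

1. *Suppose the scheme achieves (2) with failure probability $\delta$, and $s\ln(s/\delta)\le cn$. Then*
$$q=\Omega\Big(\min\Big\{n,\ \frac{ns}m\log\frac1\delta\Big\}\Big).$$
*If also $m\ln(s/\delta)\le cn$, then $\log(1/\delta)$ can be replaced by $\log(s/\delta)$.*
2. *Suppose the scheme achieves (3) with failure probability $1/3$ and $k'$-sparse output, where $k\le k'\le\epsilon n/(4\ln n)$. Then $q+k'=\Omega(\min\{n,\ nk/(\epsilon m)\})$.*

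### 5.1. Previous Results on Reweighting

**Theorem 5.2** ([21, Lemma 1]). *For every $A\in\mathbb R^{n\times p}$ and $\lambda>0$, there is a diagonal matrix $W$ with entries in $[0,1]$ and the following two properties. At most $p/\lambda$ diagonal entries differ from $1$. The orthogonal projection $P$ onto the column space of $WA$ satisfies $P_{ii}\le\lambda$ for all $i$.*

We also use Hoeffding's inequality in Hilbert space [22]. For fixed vectors $u_l$ and independent uniform signs $\xi_l$,
$$\Pr\Big[\Big\|\sum_l\xi_lu_l\Big\|_2\ge t\Big]\le2\exp\Big(-\frac{t^2}{2\sum_l\|u_l\|_2^2}\Big). \tag{4}$$

### 5.2. Hard Signals in the Kernel

Let the $2m$ columns of $A$ be the real and imaginary parts of the rows of $\Phi$. Apply Theorem 5.2 with $\lambda=4m/n$. The set $\Gamma=\{i:W_{ii}=1\}$ has at least $n/2$ elements. For $\theta\in\mathbb R^n$ supported on $\Gamma$ and $g\sim N(0,I_n)$, define
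$$y=W(I-P)(\theta+g)=\theta+W\big((I-P)g-P\theta\big). \tag{5}$$
Since $A^\top W(I-P)=0$, we have $\Phi y=0$. Only the calls carry information.

We let a call at $j$ reveal $((I-P)(\theta+g))_j$, which determines $y_j$. A *transcript* consists of the coins, calls and answers. Let $Q$ be the set of called indices, and let $\Pi_Q$ be the orthogonal projection onto $\mathrm{span}\{(I-P)\mathbf e_j:j\in Q\}$.

The next lemma limits what any set of calls says about the other coordinates.

**Lemma 5.3** (Leakage). *For every $Q\subseteq[n]$, we have $\sum_{i\notin Q}(\Pi_Q)_{ii}\le\lambda|Q|$.*

*Proof.* The ranges of $P$ and $\Pi_Q$ are orthogonal, and their sum contains $\mathbf e_j$ for each $j\in Q$. Hence $(\Pi_Q)_{jj}=1-P_{jj}\ge1-\lambda$ for $j\in Q$. Subtract these terms from $\mathrm{tr}\,\Pi_Q\le|Q|$. □

**Lemma 5.4** (Change of measure). *Let $\mathsf P_\theta$ be the law of the transcript under (5). Let $i\in\Gamma$, and let $E$ be a set of transcripts on which $(\Pi_Q)_{ii}\le v$. For every real $a$,*
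$$\mathsf P_{\theta+a\mathbf e_i}(E)\ge\exp(-a^2v)\,\mathsf P_\theta(E)^2.$$

*Proof.* Let $j_1,j_2,\dots$ be the calls. Apply Gram–Schmidt to the vectors $(I-P)\mathbf e_{j_t}$, obtaining $b_1,b_2,\dots$. Omit any call whose vector lies in the span of the earlier ones, since its answer is already determined.

Each $b_t$ is a function of the transcript before the $t$-th answer. Given that part of the transcript, the $t$-th answer is equivalent to $o_t=\langle b_t,\theta+g\rangle$. Its conditional law is $N(\langle b_t,\theta\rangle,1)$, because $b_t$ is a unit vector orthogonal to its predecessors. Also $\sum_tb_t(i)^2=(\Pi_Q)_{ii}$. The density of $\mathsf P_{\theta+a\mathbf e_i}$ with respect to $\mathsf P_\theta$ is therefore
$$L_a=\exp\Big(a\sum_tb_t(i)\big(o_t-\langle b_t,\theta\rangle\big)-\frac{a^2}2(\Pi_Q)_{ii}\Big).$$
On $E$ we have $L_aL_{-a}\ge\exp(-a^2v)$. By Cauchy–Schwarz,
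$$\exp(-a^2v)\,\mathsf P_\theta(E)^2\le\Big(\mathbb E_\theta\big[1_E\sqrt{L_aL_{-a}}\big]\Big)^2\le\mathbb E_\theta[1_EL_a]\cdot\mathbb E_\theta[L_{-a}]=\mathsf P_{\theta+a\mathbf e_i}(E).\qquad\square$$

Now draw a uniformly random tuple of distinct indices $i_1,\dots,i_k\in\Gamma$, and independent uniform signs $\xi_l$. Let $\Pr_k$ refer to (5) with $\theta=a\sum_{l\le k}\xi_l\mathbf e_{i_l}$. Let $\Pr_{k-1}$ refer to the same experiment with the last term left out of $\theta$. In both cases $S=\mathrm{supp}(\theta)$.

**Lemma 5.5** (Missing a spike). *Suppose $k\le n/4$ and the decoder makes at most $q$ calls, where $1\le q\le n/4000$. Let $E$ be an event determined by the transcript and $i_1,\dots,i_{k-1}$, with $\Pr_{k-1}[E]\ge0.002$. Then*
$$\Pr\nolimits_k[E\text{ and }i_k\notin Q]\ge\exp\Big(-\frac{16000a^2mq}{n^2}\Big)\big(\Pr\nolimits_{k-1}[E]-0.002\big)^2.$$

*Proof.* Put $v=4000\lambda q/n=16000mq/n^2$. Call $i$ *exposed* if $i\in Q$ or $(\Pi_Q)_{ii}>v$. By Lemma 5.3, at most $q+\lambda q/v\le n/2000$ indices are exposed.

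Under $\Pr_{k-1}$, given the transcript and the other spikes, $i_k$ is uniform on at least $n/4$ indices. Thus the event $E'$ that $E$ holds and $i_k$ is not exposed has probability at least $\Pr_{k-1}[E]-0.002$.

Fix all indices and signs, and apply Lemma 5.4 to $E'$ with the shift $a\xi_k\mathbf e_{i_k}$. Averaging and applying Jensen's inequality gives $\Pr_k[E']\ge\exp(-a^2v)\Pr_{k-1}[E']^2$. □

### 5.3. Proof of Theorem 5.1

**Part 1.** Take $a=20\sqrt{n/s}$. Use $k=1$ for the first claim and $k=s$ for the second. Call an input *typical* if

- $\|g\|_2\le2\sqrt n$, and $|((I-P)g)_i|\le a/4$ for all $i\in S$;
- $\|P\theta\|_2\le\sqrt n$, and $|(P\theta)_i|\le a/4$ for all $i\in S$.

The first condition fails with probability at most $\exp(-n/2)+2s\exp(-12n/s)$. For the second, recall that $\|P\mathbf e_i\|_2^2=\sum_jP_{ij}^2=P_{ii}\le\lambda$. If $k=1$, it always holds once $\lambda\le1/400$. If $k=s$, then by (4) it fails with probability at most
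$$2\exp(-1/(800\lambda))+2s\exp(-1/(32\lambda)).$$
For small enough $c$, the input is therefore typical with probability at least $1-\delta/100$, under both $\Pr_k$ and $\Pr_{k-1}$.

Put $\tau=3\sqrt{n/s}$. On a typical input, (5) gives $\|y_{[n]\setminus S}\|_2\le3\sqrt n$, so $\tau_s(y)\le\tau$. It also gives $|y_i|\ge a/2>3\tau$ on $S$. If (2) holds, then $|z_i|>2\tau$ on $S$. An index $j\notin S$ with $|z_j|>2\tau$ must have $|y_j|>\tau$, and there are fewer than $s$ of these. So $S$ lies among the $2s$ largest entries of $z$.

Let the decoder finish by calling the oracle on these entries, for a total of $q'=q+2s$ calls. In both experiments, $S\subseteq Q$ now holds with probability at least $1-1.01\delta$.

Suppose $q'\le n/4000$. Apply Lemma 5.5 to $E=\{i_1,\dots,i_{k-1}\in Q\}$, for which $\Pr_{k-1}[E]-0.002\ge0.66$. The $k$ events "$i_l$ is the only spike outside $Q$" are disjoint and equally likely. Hence
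$$1.01\delta\ge\Pr\nolimits_k[S\not\subseteq Q]\ge k\cdot0.66^2\exp\Big(-6.4\cdot10^6\,\frac{mq'}{ns}\Big).$$
Since $k/\delta\ge3$, this yields
$$6.4\cdot10^6\,\frac{mq'}{ns}\ge\ln(0.43k/\delta)\ge0.2\ln(k/\delta).$$
In all cases, $q+2s\ge c_1\min\{n,ns\ln(k/\delta)/m\}$ for an absolute constant $c_1$. The minimum is at least $s/c$, so the term $2s$ is absorbed when $c\le c_1/4$.

**Part 2.** Take $k$ spikes and $a=20\sqrt{\epsilon n/k}$. Let the decoder finish by calling the oracle on $L=\mathrm{supp}(z)$, for a total of $q'=q+k'$ calls. Suppose that $q'\le n/4000$ and $16000a^2mq'/n^2\le0.1$. We derive a contradiction.

By Lemma 5.5 with the sure event $E$, each spike is missed with probability at least $0.9$. By Markov's inequality, $|S\setminus L|\ge k/2$ with probability at least $0.8$.

We have $\mathbb E\|P\theta\|_2^2\le400\lambda\epsilon n$. For small $c$, with probability at least $0.9$,
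$$\|P\theta\|_2^2\le\epsilon n,\qquad\|g\|_2\le2\sqrt n,\qquad\|(I-P)g\|_\infty^2\le4\ln n.$$
Then $y-\theta$ has norm at most $3\sqrt n$, and has norm at most $2\sqrt{\epsilon n}$ on any $k'$ coordinates.

With probability at least $0.7$, all these events hold together. In that case $\|y_{S\setminus L}\|_2\ge12\sqrt{\epsilon n}$ and $\|y_{L\setminus S}\|_2\le2\sqrt{\epsilon n}$, so
$$\|y-z\|_2^2\ge\|y_{[n]\setminus S}\|_2^2+140\epsilon n>(1+3\epsilon)\|y_{[n]\setminus S}\|_2^2\ge(1+\epsilon)^2\|y_{-k}\|_2^2.$$
This contradicts the failure probability $1/3$. □

## 6. Technical Overview

### 6.1. Estimation

A large coefficient can be hidden from the samples only if other coefficients cancel it. If the sample set has bias $\mu\approx1/\sqrt m$, each of them cancels little, so many must take part. Random calls see some of them, and their values point back to the hidden coefficient.

Concretely, the samples determine $Gy$, where $G$ has unit diagonal and off-diagonal entries of size at most $\mu$. The interference $(G-I)y$ may be large. However, each of its coordinates is a sum with small weights, and $b$ random calls estimate that sum with variance at most $n\mu^2\|y\|_2^2/b$. This is the source of the product $mq/n$.

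### 6.2. Verification

This error scales with $\|y\|_2$, while (2) asks for the norm of the tail. We therefore verify the largest coefficients and subtract them. Exact values let us remove an entire level set $\{f:|y_f|\ge\theta\}$ in each round. Only $2s$ residuals can arise before the goal is met, and they depend on $y$ alone. One collection of random calls thus serves all rounds.

### 6.3. Find Large Index

Computing all $n$ estimates takes at least linear time. Instead, we can hash the estimated spectrum into $B$ bins and verify every frequency in the heaviest $O(s)$ bins. A bin collects the estimation noise of $n/B$ frequencies, which costs a factor $n/B$ in calls.

## 7. Conclusion

Random calls to a coefficient oracle make $\ell_2$ recovery of every signal possible from a fixed set of $o(n)$ Fourier samples. For the $\ell_\infty/\ell_2$ guarantee, we determined the optimal trade-off up to a constant factor. Arbitrary linear measurements do no better than Fourier samples. The main remaining question is whether the running time can be brought down to the number of accesses, $\widetilde O(\sqrt{ns})$.

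## Appendix

**Roadmap.** Section A collects standard facts and builds the sample set and the estimator. Section B presents the two decoders and bounds their costs. Section C proves them correct. Section D derives Theorems 4.1–4.3 and Corollary 4.4. Section E proves Theorem 4.5, and Section F lists limitations.

## A. Preliminaries

### A.1. Filter, Permutation and Medians

For real $\theta$, let $\|\theta\|$ be its distance to the nearest integer. Our filter is $D_B(\theta)=\frac1B\sum_{l=0}^{B-1}\mathrm e(l\theta)$.

**Fact A.1** (Filter). *We have $|D_B(\theta)|\le\min\{1,1/(2B\|\theta\|)\}$. If $\|\theta\|\le1/(2B)$, then $|D_B(\theta)|\ge2/\pi$. For every integer $N\ge B$,*
$$\sum_{h\in[N]}|D_B(\theta+h/N)|^2=N/B.$$

The first two statements follow from the geometric sum formula, and the third is Parseval's identity.

**Lemma A.2** (Permutation, [3, Lemma 3.6]). *Let $n$ be a power of two, $j\not\equiv0\pmod n$, and $\sigma$ a uniform odd residue. Then $\Pr[\|\sigma j/n\|\le u]\le4u$ for every $u>0$.*

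**Fact A.3** (Medians). *Let $Y_1,\dots,Y_R$ be independent, with $\mathbb E|Y_\rho|^2\le V$. With probability at least $1-\exp(-R/4)$, more than half of them satisfy $|Y_\rho|\le3\sqrt V$.*

Each bound fails with probability at most $1/9$, so this follows from Hoeffding's inequality.

### A.2. The Sample Set

A probability distribution $\nu$ on $[n]$ has *bias at most $\mu$* if $|\sum_t\nu(t)\mathrm e(ft/n)|\le\mu$ for all $f\not\equiv0 \pmod n$.

**Theorem A.4** ([14]). *Let $\mathbb F_{p^\ell}=\mathbb F_p(\omega)$ with $\ell\ge2$. Every nontrivial multiplicative character $\chi$ of this field satisfies $|\sum_{a\in\mathbb F_p}\chi(\omega+a)|\le(\ell-1)\sqrt p$.*

This gives small bias modulo $p^\ell-1$. Triangular weights transfer it to every modulus.

**Lemma A.5** (Explicit sample set). *For $8\le m\le n$, one can compute in time $\mathrm{poly}(n)$ a distribution $\nu$ on at most $m$ points of $[n]$ with bias $O\big(\frac{\log n}{\sqrt m\log m}\big)$.*

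*Proof.* Choose a prime $p\in(m/4,m/2]$ and the least $\ell$ with $p^\ell>n^2$. Put $N=p^\ell-1$. Then $n^2\le N\le n^3$ and $\ell=O(\log n/\log m)$. By exhaustive search, find a generator $\omega$ of $\mathbb F_{p^\ell}^*$ and the set
$$\mathcal A=\{\log_\omega(\omega+a):a\in\mathbb F_p\}\subset\mathbb Z_N.$$
Let $\alpha_h=\frac1p\sum_{t\in\mathcal A}\mathrm e(ht/N)$. Then $\alpha_0=1$, and Theorem A.4 gives $|\alpha_h|\le(\ell-1)/\sqrt p$ for $h\ne0$.

Give each integer $t$ with $|t|<N$ and $t\bmod N\in\mathcal A$ the weight $(1-|t|/N)/p$. Each class in $\mathcal A$ has at most two such representatives, of total weight $1/p$. Reducing these integers modulo $n$ defines a distribution $\nu$ on at most $2p\le m$ points.

Now use the identities
$$\frac1p1_{\mathcal A}(t)=\frac1N\sum_{h\in[N]}\alpha_h\mathrm e(-ht/N),\qquad|D_N(\theta)|^2=\frac1N\sum_{|t|<N}\Big(1-\frac{|t|}N\Big)\mathrm e(t\theta).$$
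For $f\not\equiv0\pmod n$ they give
$$\Big|\sum_t\nu(t)\mathrm e(ft/n)\Big|=\Big|\sum_{h\in[N]}\alpha_h|D_N(f/n-h/N)|^2\Big|\le\Big(\frac n{2N}\Big)^2+\frac{\ell-1}{\sqrt p}\le\frac{2\ell}{\sqrt m},$$
where the second step applies Fact A.1 to the term $h=0$ and to the sum of the other terms. □

In the rest of Sections A–D, $m\ge n^\gamma$, the sample set is $T=\mathrm{supp}(\nu)$, and $\mu=2\ell/\sqrt m=O(1/\sqrt m)$. The weights are kept in a precomputed sorted table.

### A.3. The Estimator

Define $G_{f,j}=\sum_t\nu(t)\mathrm e((j-f)t/n)$. Every entry of $G-I$ has magnitude at most $\mu$. Moreover,
$$(Gv)_f=\sum_t\nu(t)X_v(t)\mathrm e(-ft/n),\qquad X_{Gv}(t)=n\,\nu(t)X_v(t). \tag{6}$$

A *batch* $Q=(j_1,\dots,j_b)$ consists of $b$ independent uniform frequencies. For $r\in\mathbb C^n$, define
$$u=\frac nb\sum_{l=1}^br_{j_l}\mathbf e_{j_l},\qquad\mathcal E_Q(r)=u+G(r-u).$$
Suppose $r=y-y_H$ and $y_H$ is known. By (6), $\mathcal E_Q(r)$ is then determined by the stored samples and the calls on $Q$.

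**Lemma A.6** (Estimator). *For every fixed $r$ and $f$, the estimate $\mathcal E_Q(r)_f$ has mean $r_f$ and variance at most $n\mu^2\|r\|_2^2/b$.*

*Proof.* We have $\mathcal E_Q(r)-r=(G-I)(r-u)$ and $\mathbb Eu=r$, which gives the mean. The quantity $((G-I)u)_f$ is an average of $b$ independent copies of $n(G-I)_{f,j}r_j$, with $j$ uniform. Each copy has second moment at most $\frac1n\sum_jn^2\mu^2|r_j|^2=n\mu^2\|r\|_2^2$. □

## B. Running Time Analysis

### B.1. Cost of Query

Medians of complex numbers are taken separately on real and imaginary parts.

**Algorithm 1** Query$(s,\delta)$

1. Set $b=\lceil3600sn\mu^2\rceil$. Let $R$ be the least odd integer with $R\ge4\ln(2sn/\delta)$. If $Rb\ge n$, read all of $y$ and return its $2s$ largest entries.
2. Draw batches $Q_1,\dots,Q_R$ of size $b$ and call the oracle on them. Set $H=\emptyset$.
3. Repeat $2s$ times:
   - (a) Let $w$ be the coordinatewise median of $\mathcal E_{Q_1}(y-y_H),\dots,\mathcal E_{Q_R}(y-y_H)$.
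   - (b) List $L=\{f\notin H:|w_f|\ge\|w\|_\infty/3\}$.
   - (c) If $L$ is empty, or more than $52s$ distinct frequencies have been listed so far, go to step 4.
   - (d) Call the oracle on those elements of $L$ whose values are not yet known.
   - (e) Add to $H$ every $f\in L$ with $|y_f|\ge\frac12\max_{j\in L}|y_j|$.
4. Return the $2s$ largest entries of $y_H$.

**Lemma B.1** (Cost of Query). *Algorithm 1 makes $O(\frac{ns}m\log\frac n\delta)$ calls and takes $O(sn\log n\log\frac n\delta)$ time.*

*Proof.* It makes at most $Rb+52s$ calls, and $b=O(ns/m)$. By (6), each round needs $O(R)$ FFTs of length $n$. □

### B.2. Cost of FastQuery

For odd $\sigma$, let $\mathrm{bin}(j)$ be the $\beta\in[B]$ such that $\sigma j/n-\beta/B\in[-\frac1{2B},\frac1{2B})$ modulo $1$. Each bin contains $n/B$ frequencies.

**Algorithm 2** FindLargeIndex$(H)$

1. Set $b=\lceil1152sn^2\mu^2/B\rceil$. Let $R$ be the least odd integer with $R\ge4\ln(8n)$. Draw a uniform odd $\sigma\in[n]$.
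2. In each of $R$ independent trials, draw a batch $Q$ of size $b$ and a uniform $t_0\in[n]$. Call the oracle on $Q$. With $w=\mathcal E_Q(y-y_H)$, compute for all $\beta\in[B]$
$$Z_\beta=\frac1B\sum_{l=0}^{B-1}X_w(t_0+\sigma l)\,\mathrm e(-l\beta/B).$$
3. Score each bin by the median of $|Z_\beta|$ over the trials.
4. Return all frequencies in the $1152s$ bins with the highest scores.

**Algorithm 3** FastQuery$(s,B)$

1. Set $H=\emptyset$.
2. In each of $J=O(\log n)$ rounds, run FindLargeIndex$(H)$ independently $O(\log n)$ times. Then call the oracle on all returned frequencies and add them to $H$.
3. Return the $2s$ largest entries of $y_H$.

**Lemma B.2** (Cost of FastQuery). *Algorithm 3 makes $q=\widetilde O(n^2s/(mB))$ calls and takes $\widetilde O(B+q)$ time.*

*Proof.* There are $O(\log^2n)$ runs of Algorithm 2. Each accounts for at most $Rb+1152sn/B$ calls. Since $m\le n$, this gives the bound on $q$. Also $|H|\le q$.

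The vector $w$ is never formed. By (6),
$$X_w(t)=X_u(t)+n\nu(t)\big(\sqrt n\,x_t-X_{y_H+u}(t)\big),$$
and $x_t$ is needed only when $t\in T$. It remains to evaluate $X_v$ along an arithmetic progression for an $O(q)$-sparse $v$. The values $X_v(t_0+\sigma l)$ are the Taylor coefficients in $Y$ of
$$\sum_{j\in\mathrm{supp}(v)}\frac{v_j\,\mathrm e(jt_0/n)}{1-\mathrm e(\sigma j/n)Y}.$$
Add these fractions along a binary tree with fast polynomial multiplication, then divide as power series. This yields the first $B$ coefficients in $\widetilde O(B+q)$ operations. One FFT of length $B$ then gives all $Z_\beta$. □

## C. Correctness Proof

### C.1. Correctness of Query

**Lemma C.1** (Correctness of Query). *For every $y$, Algorithm 1 achieves (2) with probability at least $1-\delta$.*

*Proof.* Put $\tau=\tau_s(y)$. Fewer than $2s$ entries exceed $\tau$, so truncation to the $2s$ largest entries discards only entries of magnitude at most $\tau$. It suffices to show that $\|y-y_H\|_\infty\le\tau$ at step 4. Once this inequality holds it continues to hold, because $H$ only grows.

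Call $H$ *active* if $H=\{f:|y_f|\ge\theta\}$ for some $\theta\in(0,\infty]$ and $\|y-y_H\|_\infty>\tau$. Active sets are nested and have fewer than $2s$ elements, so there are at most $2s$ of them. They depend only on $y$.

For an active $H$, write $r=y-y_H$ and $M=\|r\|_\infty>\tau$. Then
$$\|r\|_2^2\le sM^2+\|y_{-s}\|_2^2\le2sM^2.$$
Apply Lemma A.6 and Fact A.3, with a union bound over all frequencies and active sets. With probability at least $1-2sn\exp(-R/4)\ge1-\delta$, the median $w$ for every active $H$ satisfies
$$\|w-r\|_\infty\le3\sqrt2\cdot\frac{\|r\|_2}{60\sqrt s}\le\frac M{10}.$$
Assume this event from now on.

Consider a round such that it and all earlier rounds start from active sets. We have $0.9M\le\|w\|_\infty\le1.1M$. If $|r_f|\ge M/2$, then $|w_f|\ge0.4M>1.1M/3$, so $f\in L$. Conversely, every $f\in L$ has $|r_f|\ge0.3M-0.1M=M/5$.

The value $M$ decreases from round to round. Hence every frequency listed so far has $|y_f|\ge M/5$. There are at most $|H|+25\|r\|_2^2/M^2\le52s$ such frequencies, so step 3(c) does not exit. Step 3(e) then replaces $H$ by exactly $\{f:|y_f|\ge M/2\}$, which is a strictly larger level set.

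The initial set $\emptyset$ is a level set, and at most $2s$ level sets are active. Within $2s$ rounds the algorithm therefore reaches a level set that is not active, as required. □

### C.2. Correctness of FindLargeIndex

**Lemma C.2** (Correctness of FindLargeIndex). *Fix $r=y-y_H\ne0$ and put $\tau=\|r\|_2/(2\sqrt s)$. Each $f$ with $|r_f|\ge\tau$ is returned by Algorithm 2 with probability at least $1/4$.*

*Proof.* Expanding $X_w$ gives
$$Z_\beta=\sum_jw_j\,\mathrm e(jt_0/n)\,D_B(\sigma j/n-\beta/B).$$
Let $d_{\beta,j}=|D_B(\sigma j/n-\beta/B)|^2$. By Fact A.1, $\sum_jd_{\beta,j}=n/B$ and $\sum_\beta d_{\beta,j}=1$.

Fix $\sigma$. Averaging over $t_0$ removes the cross terms, and Lemma A.6 gives
$$\mathbb E|Z_\beta|^2\le\sum_jd_{\beta,j}|r_j|^2+\frac nB\cdot\frac{n\mu^2}b\|r\|_2^2\le\sum_jd_{\beta,j}|r_j|^2+\frac{\tau^2}{288}. \tag{7}$$
Call a bin *light* if the sum on the right is at most $\tau^2/288$. These sums add up to $\|r\|_2^2=4s\tau^2$, so fewer than $1152s$ bins are not light. By Fact A.3, a light bin has score at most $\tau/4$, except with probability $\exp(-R/4)$.

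Now let $\beta=\mathrm{bin}(f)$. For $j\ne f$ and $\theta=\sigma(j-f)/n$, Fact A.1 gives $d_{\beta,j}\le\min\{1,(B\|\theta\|)^{-2}\}$. By Lemma A.2,
$$\mathbb E_\sigma d_{\beta,j}\le\int_0^1\frac4{B\sqrt u}\,du=\frac8B.$$
By Markov's inequality, $\sum_{j\ne f}d_{\beta,j}|r_j|^2\le\tau^2/288$ holds except with probability $9216s/B<1/2$.

For such a $\sigma$, the calculation in (7) shows that $Z_\beta-r_f\mathrm e(ft_0/n)D_B(\sigma f/n-\beta/B)$ has second moment at most $\tau^2/144$. By Facts A.1 and A.3, the score of $\beta$ is at least $(2/\pi-1/4)\tau>\tau/4$, except with probability $\exp(-R/4)$.

All these median bounds hold together except with probability $(B+1)\exp(-R/4)\le1/4$. When they hold, $\beta$ outranks every light bin and is selected. □

### C.3. Correctness of FastQuery

**Lemma C.3** (Correctness of FastQuery). *With suitable constants depending on $C$, Algorithm 3 meets the error and probability bounds of Theorem 4.3.*

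*Proof.* Each round uses fresh coins, so Lemma C.2 applies to its starting residual $r$. A zero residual stays zero. By a union bound, with probability at least $1-n^{-C}$, every round produces a residual $r'$ with $\|r'\|_\infty^2\le\|r\|_2^2/(4s)$. It follows that
$$\|r'\|_2^2\le\tfrac14\|r\|_2^2+\|y_{-s}\|_2^2.$$
Before the last round, we thus have $\|r\|_2^2\le4^{1-J}\|y\|_2^2+\frac43\|y_{-s}\|_2^2$. After it,
$$\|r'\|_\infty^2\le4^{-J}\|y\|_2^2+\tfrac13\tau_s(y)^2\le\max\big\{\tau_s(y)^2,\ \tfrac32\cdot4^{-J}\|y\|_2^2\big\}.$$
Take $J=\lceil C\log_2n\rceil+1$. The final truncation discards only entries of magnitude at most $\tau_s(y)$. □

## D. Proof of Main Results

We first convert coordinatewise error into $\ell_2$ error. Let $z'$ keep the $k$ largest entries of $y_H$, and let $S$ index the $k$ largest entries of $y$. Since $\|z'\|_2\ge\|y_{S\cap H}\|_2$,
$$\|y-z'\|_2^2=\|y\|_2^2-\|z'\|_2^2\le\|y_{-k}\|_2^2+k\|y-y_H\|_\infty^2. \tag{8}$$
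For $s=\lceil k/\epsilon\rceil$, we also have $k\,\tau_s(y)^2\le\epsilon\|y_{-k}\|_2^2$.

*Proof of Theorem 4.2.* Combine Lemmas A.5, B.1 and C.1. The $\ell_2/\ell_2$ statement follows from (8). □

*Proof of Theorem 4.1.* Theorem 4.2 and the decoder that reads all of $y$ give the upper bound on $q$.

For the lower bound, let $s_0=\lfloor cn/(2\ln n)\rfloor$. If $s\le s_0$, apply Theorem 5.1 with $\delta=1/n$. If $s>s_0$, then $\tau_s\le\tau_{s_0}$, so the scheme also works for sparsity $s_0$. The bound for $s_0$ is already $\Omega(n)$.

This lower bound holds for all $m\le cn$, so the AM–GM inequality gives the lower bound on $m+q$. It is attained by $m=\lceil\sqrt{ns\log n}\,\rceil$, or by reading all of $y$ if that number exceeds $n$. □

*Proof of Theorem 4.3.* Combine Lemmas B.2 and C.3. For the last statement, take $m$ and $B$ of order $n^{2/3}s^{1/3}$. □

*Proof of Corollary 4.4.* Note that $\sqrt n\le m\le n$. Store the vectors $v_i$, the table of $\nu$, and the matrix $\Phi U$. Replacing $v_i$ changes $\Phi U$ by a rank-one matrix, which takes $O(md^2)$ time.

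A query computes $\Phi Uh$ in $O(md^2)$ time and runs Algorithm 3 with constant $C+1$. It makes $\widetilde O(m)$ calls, each costing $O(d^2)$. The error bound follows from (8). The memory is a deterministic function of the current vectors, and each query uses fresh coins. Theorem 4.3 therefore applies whatever the adversary has seen. □

## E. Arbitrary Signal Models

For a general test vector, small bias is replaced by the following property.

**Theorem E.1** ([23, Theorem 3.1], with constant relative error). *For sufficiently small $\eta>0$, there is a multiset $T\subseteq[n]$ of size $O(\eta^{-1}\log n\log^2(1/\eta))$ such that, for all $v\in\mathbb C^n$,*
$$\frac1{|T|}\sum_{t\in T}|X_v(t)|^2\ge\tfrac12\|v\|_2^2-\eta\|v\|_1^2.$$

So for every $m\le n$ there is a set of at most $m$ positions such that
$$\|v\|_2\le\kappa\|v\|_1\quad\text{for all }v\in\ker\Phi,\qquad\kappa^2=O(\log^3n/m).$$
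This is trivial when $m=O(\log^3n)$.

The proof below uses the duality behind Kashin representations [24], followed by a median-of-means tournament in the style of [25]. Inner products are linear in the second argument.

*Proof of Theorem 4.5.* **Part 1.** Fix a pair $(a,z)$ and put $r=y-z$. On $\ker\Phi$, the functional $\langle a,\cdot\rangle$ has norm at most $\kappa\|a\|_2$ with respect to $\ell_1$. By the Hahn–Banach theorem, it agrees there with some $\langle a',\cdot\rangle$ satisfying $\|a'\|_\infty\le\kappa\|a\|_2$. The functional $\langle a-a',\cdot\rangle$ vanishes on $\ker\Phi$, so $\langle a-a',r\rangle$ is determined by $z$ and the samples.

Draw a batch of size $b$ and form $u$ as in Section A.3. The estimate
$$\langle a-a',r\rangle+\langle a',u\rangle$$
has mean $\langle a,r\rangle$. As in Lemma A.6, its variance is at most $n\kappa^2\|a\|_2^2\|r\|_2^2/b$. Take $b=\lceil18n\kappa^2/\epsilon^2\rceil$ and the median over $O(\log(K/\delta))$ batches. By Fact A.3 and a union bound, the same batches serve all $K$ pairs.

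**Part 2.** Let $z,z'\in\mathcal Z$ be distinct, at distances $\Delta,\Delta'$ from $y$. Then
$$\Delta^2-\Delta'^2=2\,\mathrm{Re}\Big\langle z'-z,\ y-\frac{z+z'}2\Big\rangle.$$
Apply Part 1 to all pairs with accuracy $\eta=\epsilon/8$. By the triangle inequality, each difference is estimated within $\eta(\Delta+\Delta')^2$.

In each pair, declare the point estimated to be closer the winner, breaking ties arbitrarily. If $z$ beats $z'$, then $\Delta^2-\Delta'^2\le\eta(\Delta+\Delta')^2$, so $\Delta\le\frac{1+\eta}{1-\eta}\Delta'$.

Output a point with the most wins. In any tournament, such a point reaches every other point by a chain of at most two wins. Its distance from $y$ is therefore within a factor $(\frac{1+\eta}{1-\eta})^2\le1+\epsilon$ of the minimum. □

## F. Limitations

The trade-off is tight up to a constant for the $\ell_\infty/\ell_2$ guarantee when $m\ge n^{\Omega(1)}$. For the $\ell_2/\ell_2$ guarantee, Theorems 4.2 and 5.1 differ by a factor $\log n$. For smaller $m$, or for other finite abelian groups, a random multiset has bias $O(\sqrt{\log n/m})$ by Hoeffding's inequality. Algorithm 1 then works with one more factor $\log n$ in calls.

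Theorem 4.3 has a polynomially small additive error, and needs more calls than the optimum when its time is well below $n$. The sample set of Theorem 4.5 is not explicit, and its decoder compares all pairs in the model. Finally, all our algorithms assume exact arithmetic, and the coins used for the calls must be independent of the signal.
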